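# Rectangulation Inequalities for the Pooling Problem with Binary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

D'Ambrosio, Linderoth and Luedtke derived valid inequalities for a mixed-integer linear relaxation $X$ of the pooling problem with fixed charges, obtained from one product and one attribute. Their pooling flow cover inequalities model one pool exactly and merge the others into a nonnegative slack variable. We give a complete description of the convex hull of this one-pool-plus-slack set. Apart from simple bounds, its facets are given by dissections of a square into rectangles, with one segment for each input whose quality differs from the target. With one pool, these *rectangulation inequalities* and the bounds describe $\operatorname{conv}(X)$. With several pools they remain valid, and all but at most two per pool define facets of $\operatorname{conv}(X)$. They imply the pooling flow cover inequalities, can be stronger by an unbounded factor, and can be separated in polynomial time.

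## 1 Introduction

In the pooling problem, raw materials are mixed in intermediate pools, and the contents of the pools are combined into products that must meet quality limits. When a fixed cost is charged for connecting a raw material to a pool, the model contains binary variables as well as bilinear equations. Global solvers then depend on relaxations that capture how the two interact.

D'Ambrosio, Linderoth and Luedtke [2] isolated a mixed-integer linear set $X$ from one product and one attribute. They gave three classes of quality inequalities for $X$ and a class of pooling flow cover inequalities. The latter dominate the corresponding classical flow covers (see [7]) and can be separated in polynomial time.

The closest other work is by Papageorgiou, Toriello, Nemhauser and Savelsbergh [8], on uncapacitated fixed-charge transportation with blending. Their single-consumer set with one blending constraint corresponds to a face of the one-pool case of $\operatorname{conv}(X)$. They found two exponential classes of facets and proved that these give the convex hull in special cases. Later convex hull results for pooling, such as [3, 6], concern continuous substructures. To our knowledge, no explicit complete description in the original variables was known for $X$, even with one pool.

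We give one. Let $X_1$ be the relaxation of $X$ in which one pool is kept and the others are replaced by a slack variable. Each input above the quality limit is drawn as a horizontal segment in the unit square, and each input below it as a vertical segment. Every way of dissecting the square with these segments determines an inequality. We prove the following.

- The rectangulation inequalities and simple bounds describe $\operatorname{conv}(X_1)$, and hence $\operatorname{conv}(X)$ when there is one pool (Theorem 3.4).
- Every rectangulation inequality defines a facet of $\operatorname{conv}(X_1)$. With two or more pools, all but at most two per pool define facets of $\operatorname{conv}(X)$ (Theorem 3.5).
- A most violated inequality can be found in polynomial time, for any number of pools (Proposition 3.6).

We do not claim a complete description of $\operatorname{conv}(X)$ for several pools, and we report no computations.

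Several ideas come from other fields. The use of noncrossing configurations to describe the extreme rays of a cone is modeled on the work of Rote, Santos and Streinu [9] on expansive motions. The random walk on a system of segments is the T-graph walk of Kenyon and Sheffield [5]. Selecting a plan with a forbidden pattern by optimizing a polynomial is familiar from martingale transport [1]. The extended formulation in Proposition 3.3 rests on the routine observation that extreme points blend at most two inputs. Our contribution is its explicit projection.

Section 2 defines the sets. Section 3 derives the inequalities and proves the main results. Section 4 compares them with those of [2], bounds their number, and determines the size needed by an extended formulation.

## 2 The Pooling Problem

### 2.1 Mathematical formulation

Let $I$ be the set of inputs and $L$ the set of pools, and fix one product and one attribute. Input $k$ has quality $C_k$, and the product has upper quality limit $P^U$. Put $\alpha_k=|C_k-P^U|$. Partition $I$ into $I^+$, $I^-$ and $I^0$ according to whether $C_k-P^U$ is positive, negative or zero.

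The variable $w_{kl}$ is the flow from input $k$ through pool $l$ to the product, $q_{kl}$ is the proportion of $k$ in $l$, and $v_{kl}$ indicates whether the arc $(k,l)$ is open. Pool $l$ can send at most $Y_l>0$ units to the product. The set $X$ of [2] consists of the points with $v$ binary that satisfy

$$\sum_{l\in L}\sum_{i\in I^+}\alpha_iw_{il}\le\sum_{l\in L}\sum_{j\in I^-}\alpha_jw_{jl}$$

and, for each pool $l$, the bounds

$$0\le w_{kl}\le Y_lq_{kl},\qquad q_{kl}\le v_{kl}\le1\quad(k\in I),\qquad \sum_{k\in I}q_{kl}\le1. \tag{1}$$

Now fix a pool $l$ and drop its index. Write

$$e_k=\alpha_kw_k,\qquad r_k=Y(v_k-q_k),\qquad t=\sum_{l'\ne l}\sum_{j\in I^-}\alpha_jw_{jl'}.$$

Treating $t$ as a variable gives the relaxation

$$X_1=\Big\{(w,q,v,t): (1)\text{ holds},\ v\in\{0,1\}^I,\ t\ge0,\ \sum_{i\in I^+}e_i-\sum_{j\in I^-}e_j\le t\Big\}.$$

Every inequality valid for $X_1$ is valid for $X$. If $|L|=1$, then $\operatorname{conv}(X)$ is the face $t=0$ of $\operatorname{conv}(X_1)$. We study inequalities of the form

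$$\sum_{i\in I^+}(\pi_ie_i-\rho_ir_i)-\sum_{j\in I^-}(\sigma_je_j+\tau_jr_j)\le t. \tag{2}$$

The following points of $X_1$ will be used throughout. Unlisted coordinates are zero.

- The *idle point* of $k$ has $q_k=v_k=1$.
- The *full point* of $k$ has $q_k=v_k=1$ and $w_k=Y$. If $k\in I^+$, it also has $t=\alpha_kY$.
- The *pair point* $z^{ij}$, for $i\in I^+$ and $j\in I^-$, has $q_i=\alpha_j/(\alpha_i+\alpha_j)$, $q_j=1-q_i$, $w=Yq$ and $v_i=v_j=1$.

### 2.2 Example

Let $Y=1$, $I^+=\{1,2\}$ and $I^-=\{3,4\}$, with $\alpha_1=\alpha_3=1$ and $\alpha_2=\alpha_4=2$. We will see that the dissection in Figure 1 gives the facet

$$\tfrac23w_1+2w_2-\tfrac23(v_2-q_2)-\tfrac23(v_3-q_3)-\tfrac43w_4\le t. \tag{3}$$

```
        3
  +-----+-----------+
  |     |           |
  |     +-----+-----+ 2
  |     |     |     |
1 +-----+-----+     |
  |           |     |
  +-----------+-----+
              4
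```

Figure 1: A rectangulation for the example (not to scale).

## 3 Valid inequalities

### 3.1 Rectangulation inequalities

For $k\in I^+\cup I^-$, put $u_k=\alpha_k/(1+\alpha_k)\in(0,1)$. The *rows* are the elements of $I^+\cup\{\mathrm{bot},\mathrm{top}\}$, and the *columns* are the elements of $I^-\cup\{\mathrm{left},\mathrm{right}\}$. Set $u_{\rm bot}=u_{\rm left}=0$ and $u_{\rm top}=u_{\rm right}=1$.

Row $i$ is drawn on the line $y=u_i$ of the unit square, and column $j$ on the line $x=u_j$. These lines form the *grid*. For each of the four added indices $k$, let $S_k$ be the corresponding side of the square. "Interior" always means relative interior. A horizontal and a vertical segment *cross* if their interiors meet.

A **rectangulation** assigns to each $k\in I^+\cup I^-$ a closed segment $S_k$ of positive length, lying on its line and in the square, such that:

- **(R1)** no two segments cross;
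- **(R2)** each endpoint of $S_k$ is interior to a perpendicular segment, possibly a side.

Equal values of $\alpha_k$ are allowed. Two collinear segments with overlapping interiors must coincide. Otherwise an endpoint of one would be interior to the other, and (R2) would give a crossing.

A *contact* is a row-column pair $(i,j)\ne(\mathrm{top},\mathrm{right})$ with $S_i\cap S_j\ne\emptyset$. The **rectangulation inequality** is (2), with coefficients determined by the following equations.

| Contact | Equation |
|---|---|
| $(i,j)$, both inputs | $\pi_i-\rho_i/\alpha_j=\sigma_j+\tau_j/\alpha_i$ |
| $(i,\mathrm{left})$ | $\rho_i=0$ |
| $(i,\mathrm{right})$ | $\pi_i=1$ |
| $(\mathrm{bot},j)$ | $\tau_j=0$ |
| $(\mathrm{top},j)$ | $\sigma_j=0$ |

In Figure 1, the contacts with the sides give $\rho_1=\sigma_3=\tau_4=0$ and $\pi_2=1$. The four inner contacts then give $\pi_1=\rho_2=\tau_3=\sigma_4=2/3$, which is (3).

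For the proofs, we encode the coefficients of (2) by the affine functions

$$\varphi_i(x)=u_i\big(\pi_ix-\rho_i(1-x)\big)\quad(i\in I^+),\qquad \varphi_j(y)=u_j\big(\sigma_jy+\tau_j(1-y)\big)\quad(j\in I^-).$$

We also set $\varphi_{\rm bot}=\varphi_{\rm top}=\varphi_{\rm left}=0$ and $\varphi_{\rm right}(y)=y$. For every row $i$ and column $j$, define

$$D_{ij}=\varphi_j(u_i)-\varphi_i(u_j).$$

Since $(1-u_k)/u_k=1/\alpha_k$, the table says exactly that $D_{ij}=0$ at every contact. At the corners, $D_{\rm top,right}=1$ and the other three values are zero.

**Proposition 3.1.** *For every rectangulation, the contact equations have a unique solution. If $\varphi_{\rm right}$ is replaced by zero, their only solution is zero.*

*Proof.* Call an endpoint of an input's segment a *junction*, and call it *inner* if it is not on a side. Counting coincident segments once, an inner junction $p$ is interior to exactly one segment. Write $p$ as a convex combination of the two endpoints $p'$ of that segment, and let $P(p,p')$ be the weights.

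At any junction, all horizontal segments through it are in contact with all vertical ones, and both kinds occur. A solution therefore gives each junction $p$ a single value $\Phi(p)$. This value is prescribed on the sides, and at inner junctions

$$\Phi(p)=\sum_{p'}P(p,p')\Phi(p').$$

Conversely, such values give a solution by affine interpolation along each segment.

View $P$ as a Markov chain that stops on the sides. From any inner junction, repeatedly moving to the right or upper endpoint reaches a side. Hence the restriction $P_0$ of $P$ to the inner junctions has spectral radius less than one, and

$$(\mathrm{Id}-P_0)^{-1}=\sum_{n\ge0}P_0^n\ge0. \tag{4}$$

Both claims follow. ∎

The contact equations only involve segments that touch. The next result controls all the other pairs and is the key to validity.

**Proposition 3.2.** *The solution satisfies $D_{ij}\ge0$ for every row $i$ and column $j$.*

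*Proof.* We construct a function $\Phi$ on the square that is convex in $x$, concave in $y$, and equal to $\varphi_k$ on each input's segment.

*Construction.* Set $\Phi=\varphi_k$ on every segment $S_k$ other than the top side. Let $x^*$ be the largest abscissa at which an input's segment reaches the top, with $x^*=0$ if there is none. On the top side, set

$$\Phi(x,1)=\frac{(x-x^*)^+}{1-x^*}.$$

These definitions agree wherever segments meet.

By (R2), the regions into which the segments cut the square have no reflex angles, so they are rectangles. Each side of such a rectangle lies in a single segment. Indeed, a segment ending partway along it would force a perpendicular segment to enter the rectangle. Thus $\Phi$ is affine on each side of each rectangle. Extend it inside by bilinear interpolation. The result is continuous and is bilinear on every box of the grid.

*Jumps of the derivatives.* Along an interior vertical grid line, let $J$ be the right derivative of $\Phi$ in $x$ minus the left derivative. Along an interior horizontal grid line, let $K$ be the upper derivative in $y$ minus the lower derivative. Both functions are continuous and piecewise affine along their lines. Moreover, $J$ vanishes off the vertical segments and $K$ vanishes off the horizontal ones.

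At an interior grid point, the change in slope of $J$ and the change in slope of $K$ are both equal to

$$c_{NE}-c_{NW}-c_{SE}+c_{SW}, \tag{5}$$

where the $c$'s are the coefficients of $xy$ in the four adjacent boxes.

For an input's segment $S$, put $g_S=J$ if $S$ is vertical and $g_S=-K$ if it is horizontal. We must show that $g_S\ge0$. By (R2), $g_S$ vanishes at the endpoints of $S$, because $\Phi$ is affine along the perpendicular segment there. The only exception is the endpoint $(x^*,1)$ when $x^*>0$, where $g_S=1/(1-x^*)>0$.

For an endpoint $p$ of $S$, let $d(S,p)$ be the derivative of $g_S$ at $p$ in the direction into $S$. For an inner junction $p$, let $d(p)$ be the sum of $d(S,p)$ over the distinct segments ending at $p$. By (5), the slope of $g_S$ drops by exactly $d(p)$ at each junction $p$ interior to $S$, and it changes nowhere else.

*Positivity.* Suppose a piecewise affine function on $[0,h]$ vanishes at both ends and has slope drops $d_s$ at the points $x_s$. Its slope at $0$ is then $\sum_s d_s(h-x_s)/h$. Applying this at either end of each segment gives, for every inner junction $p'$,

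$$d(p')=\sum_{p\text{ inner}}d(p)P(p,p')+b(p').$$

Here $b\ge0$. It is zero except possibly at the lower endpoint of the exceptional segment, where the positive end value adds a positive slope. By (4), $d\ge0$. Each $g_S$ is therefore concave with nonnegative end values, so $g_S\ge0$.

*Conclusion.* We have $J\ge0$ and $K\le0$, so $\Phi$ is convex in $x$ and concave in $y$. For $i\in I^+$, the affine function $\varphi_i$ agrees with $\Phi(\cdot,u_i)$ on an interval of positive length. Hence $\varphi_i\le\Phi(\cdot,u_i)$ on $[0,1]$. Similarly, $\Phi(u_j,\cdot)\le\varphi_j$ for $j\in I^-$. The same inequalities hold for the four sides by definition. Therefore

$$\varphi_i(u_j)\le\Phi(u_j,u_i)\le\varphi_j(u_i). \qquad ∎$$

### 3.2 The convex hull

A *plan* for $(w,q,v)$ is a nonnegative matrix $f$, indexed by all rows and columns, such that

$$
\begin{aligned}
e_i&=\sum_ju_iu_jf_{ij},& r_i&=\sum_ju_i(1-u_j)f_{ij}&&(i\in I^+),\\
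e_j&=\sum_iu_iu_jf_{ij},& r_j&=\sum_i(1-u_i)u_jf_{ij}&&(j\in I^-).
\end{aligned}\tag{6}
$$

Its *cost* is $c(f)=\sum_iu_if_{i,\rm right}$.

The entries $(i,\mathrm{right})$, $(i,\mathrm{left})$, $(\mathrm{top},j)$ and $(\mathrm{bot},j)$ occur in (6) only in the equations for $e_i$, $r_i$, $e_j$ and $r_j$, respectively. So every point satisfying (1) has a plan. For any coefficients in (2), substituting (6) gives

$$c(f)-\big(\text{left-hand side of (2)}\big)=\sum_{i,j}D_{ij}f_{ij}. \tag{7}$$

**Proposition 3.3.** *A point belongs to $\operatorname{conv}(X_1)$ if and only if it satisfies (1) and has a plan of cost at most $t$.*

*Proof.* The stated conditions define a convex set, so for necessity it suffices to consider a point of $X_1$. Put $G=\sum_{I^+}e_i$, $H=\sum_{I^-}e_j$ and $M=\max(G,H)$. If $G=0$, use only the side entries. Otherwise, for inputs $i,j$, define $f_{ij}$ by

$$u_iu_jf_{ij}=e_ie_j/M.$$

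These entries contribute $e_iH/M\le e_i$ to the equation for $e_i$. They contribute $(e_i/M)\sum_{j\in I^-}w_j$ to the equation for $r_i$. If $e_i>0$, then $v_i=1$, and this contribution is at most $Y(1-q_i)=r_i$. The equations for $j\in I^-$ are symmetric. Fill the remainders with side entries. The cost is $G-GH/M=(G-H)^+\le t$.

For sufficiency, take a plan of cost at most $t$. The contribution of an entry $f_{ij}$ between two inputs to $(e,r,t)$ is that of a nonnegative multiple of $z^{ij}$. The entries $(i,\mathrm{right})$ and $(\mathrm{top},j)$ correspond in the same way to the full points of $i$ and $j$.

Take this combination of points. Add full points to supply $w_k$ for $k\in I^0$, and idle points to supply $q_k-w_k/Y$ for every $k$. Every point used has $\sum_kq_k=1$, so the total weight is $\sum_kq_k\le1$. Give the remaining weight to the origin.

This produces $(w,q,v',t')\in\operatorname{conv}(X_1)$ with $v'\le v$ and $t'\le t$. Increasing $t$, or setting a coordinate of $v$ to one, maps $X_1$ into itself. By convexity, $(w,q,v,t)\in\operatorname{conv}(X_1)$. ∎

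**Theorem 3.4.** *The bounds (1) and the rectangulation inequalities describe $\operatorname{conv}(X_1)$. If $|L|=1$, the same system with $t=0$ describes $\operatorname{conv}(X)$.*

*Proof.* Validity follows from Propositions 3.2 and 3.3 and identity (7). For completeness, take a point satisfying (1), and let $c^*$ be the minimum cost of a plan. By Proposition 3.3, it suffices to find a rectangulation inequality whose left-hand side equals $c^*$ at this point.

Among the plans of cost $c^*$, choose $f$ maximizing

$$\sum_{i,j}u_i^2u_j^2f_{ij}. \tag{8}$$

The maximum exists, since every entry with a nonzero coefficient in (8) is bounded by (6) or by the cost. Minimality of the cost gives $f_{\rm top,right}=0$.

For each $k\in I^+\cup I^-$, let $S_k$ be the smallest segment containing the points $(u_j,u_i)$ of the positive entries in row or column $k$. If there are none, take any grid point on the line of $k$.

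We claim that these segments do not cross. Suppose that $S_i$ and $S_j$ do. Then there are indices with

$$u_{i_1}<u_i<u_{i_2},\qquad u_{j_1}<u_j<u_{j_2},\qquad f_{i_1j},\,f_{i_2j},\,f_{ij_1},\,f_{ij_2}>0.$$

Let $\mu$ be the vector on rows with $\mu_i=-1$ and with positive entries at $i_1,i_2$, chosen so that $\sum_k\mu_k=\sum_k\mu_ku_k=0$. Define $\nu$ on columns in the same way.

The only negative entries of $\mu\nu^{\mathsf T}$ are at the four displayed positions. Hence $f+\varepsilon\mu\nu^{\mathsf T}\ge0$ for small $\varepsilon>0$. This change preserves (6) and the cost. It increases (8) by

$$\varepsilon\Big(\sum_k\mu_ku_k^2\Big)\Big(\sum_k\nu_ku_k^2\Big)>0,$$

by strict convexity of the square function. This contradiction proves the claim.

Now extend the segments one grid step at a time, as long as this is possible without leaving the square or creating a crossing. A single point can always be extended, because a segment of one step has no grid point in its interior. A longer segment is blocked at an endpoint only if that endpoint is interior to a perpendicular segment or side. The process therefore ends with a rectangulation.

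Every pair with $f_{ij}>0$ is a contact of this rectangulation. The right-hand side of (7) is thus zero, and the left-hand side of the rectangulation inequality equals $c^*$. ∎

**Theorem 3.5.** *Every rectangulation inequality defines a facet of $\operatorname{conv}(X_1)$. If $|L|\ge2$, it also defines a facet of $\operatorname{conv}(X)$, unless it is $0\le t$ or $\sum_{I^+}e_i-\sum_{I^-}e_j\le t$.*

*Proof.* In both cases the origin is tight, and a point with $t>0$ and pool $l$ unused is not. It suffices to show that any linear form $\Lambda$ vanishing at all tight points is a multiple of the form defining the inequality.

First consider $X_1$. For $k\in I^+\cup I^-$, use the coordinates $e_k$, $r_k$ and $s_k=Yq_k-w_k$. The idle points are tight, so $\Lambda$ has no $s_k$ terms. Points using only one input of $I^0$ are tight, so $\Lambda$ has no terms for those inputs. After subtracting a multiple of the inequality, we may assume that $\Lambda$ has no $t$ term either. It then has the form of the left-hand side of (2).

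Each contact supplies a tight point:

- $z^{ij}$ for a contact between two inputs;
- the full point of the input for $(i,\mathrm{right})$ or $(\mathrm{top},j)$;
- the point whose only nonzero coordinate is $v_i=1$, or $v_j=1$, for $(i,\mathrm{left})$ or $(\mathrm{bot},j)$.

Vanishing at these points says that the coefficients of $\Lambda$ satisfy the contact equations with $\varphi_{\rm right}=0$. By Proposition 3.1, $\Lambda=0$.

Now consider $X$ with $|L|\ge2$. If no input's segment reaches the right side, then zero solves the contact equations, and the inequality is $0\le t$. If none reaches the top, then $\pi=\sigma=1$ and $\rho=\tau=0$ solve them, giving the other exception. We may therefore assume that there are contacts $(i,\mathrm{right})$ and $(\mathrm{top},j)$ with $i,j$ inputs.

Let $l'\ne l$. Points that use only pool $l'$ and carry no flow from $I^+\cup I^-$ are tight. They show that $\Lambda$ has no terms in $q_{kl'}$ or $v_{kl'}$, and none in $w_{kl'}$ for $k\in I^0$.

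The full point of $j$ in pool $l$ is tight. It stays feasible and tight when a small flow from any input $k\in I^+$ is opened through $l'$. Hence $\Lambda$ has no terms in $w_{kl'}$ for $k\in I^+$.

Finally, take $q_{il}=v_{il}=1$ and $w_{il}=\varepsilon$. For any $k\in I^-$ and $l'\ne l$, add $q_{kl'}=v_{kl'}=1$ and $w_{kl'}=\varepsilon\alpha_i/\alpha_k$. For small $\varepsilon$, all these points are feasible and tight. Comparing them shows that the coefficient of $w_{kl'}$ in $\Lambda$ is a common multiple of $\alpha_k$.

Thus $\Lambda$ depends on the other pools only through $t$. The argument for $X_1$ now applies. For contacts with the right side, we use these small-flow points in place of the full points. ∎

### 3.2.1 The separation problem

The proof of Theorem 3.4 is constructive.

**Algorithm 1.** Given a point satisfying (1), do the following for each pool.

1. Minimize $c(f)$ over the plans. If the minimum is at most $t$, no inequality for this pool is violated.
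2. Otherwise, maximize (8) over the plans of minimum cost.
3. Form the segments spanned by the positive entries, and extend them to a rectangulation.
4. Solve the contact equations and return (2).

**Proposition 3.6.** *For rational data, Algorithm 1 runs in polynomial time. For each pool it returns a most violated rectangulation inequality, if one is violated.*

*Proof.* Steps 1 and 2 are linear programs with $O(|I|^2)$ variables. Step 3 makes $O(|I|^2)$ extensions, and Step 4 solves a linear system. The returned left-hand side equals the minimum cost. By (7) and Proposition 3.2, no rectangulation inequality has a larger one. ∎

## 4 Strength and size of the description

We first compare with [2]. Its third class of quality inequalities, numbered (7) there, uses the capacities of the other pools. With one pool it is a special case of the second class. With several pools we do not claim to imply it.

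**Proposition 4.1.** *The bounds (1) and the rectangulation inequalities imply the pooling flow cover inequalities and the first two classes of quality inequalities of [2].*

*Moreover, for every integer $N\ge2$ there is a one-pool instance with $N+2$ inputs and a point with the following properties. It satisfies the linear relaxation and all four classes of [2]. It violates a rectangulation inequality, written with nonnegative terms on both sides, by a factor greater than $N/2$.*

*Proof.* Let $\bar\alpha=\max_{j\in I^-}\alpha_j$. The three classes have the form (2), with the following coefficients and all others zero.

- Pooling flow covers, for $C^+\subseteq I^+$ and $S^-\subseteq I^-$: $\pi_i=1$ on $C^+$, $\tau_j=\max_{i\in C^+}\alpha_i$ on $S^-$, and $\sigma_j=1$ on $I^-\setminus S^-$.
- The first quality class, after scaling, for $i\in I^+$ and $i^*\in I^-$: $\pi_i=1$, $\rho_i=\alpha_{i^*}$, and $\tau_j=\alpha_i(1-\alpha_{i^*}/\bar\alpha)$ when $\alpha_j>\alpha_{i^*}$.
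- The second quality class: $\pi_i=1$, $\rho_i=\alpha_{i^*}$, and $\sigma_j=(1-\alpha_{i^*}/\alpha_j)^+$.

In each case, $\pi\le1$, $\rho,\sigma,\tau\ge0$, and $\pi_i\le\sigma_j+\rho_i/\alpha_j+\tau_j/\alpha_i$ for all input pairs. Thus $D\ge0$. By (7) and Proposition 3.3 these inequalities are valid for $X_1$, so Theorem 3.4 implies them.

For the second claim, take $Y=1$, $N$ inputs in $I^+$ with $\alpha_i=1$, and $I^-=\{a,b\}$ with $\alpha_a=1$ and $\alpha_b=N$. Let $S_a$ span the square. Let all horizontal segments run from $S_a$ to the right side, and let $S_b$ run from the bottom up to them. The resulting inequality, with $t=0$, is

$$\sum_{i\in I^+}w_i\le\sum_{i\in I^+}r_i+(N-1)w_b. \tag{9}$$

Put $\delta=1/(2N+1/N)$, and consider the point with $q=w$ and

$$(w_i,r_i)=(\delta,\delta/N)\quad(i\in I^+),\qquad (w_a,r_a)=(N\delta,N\delta),\qquad (w_b,r_b)=(\delta/N,\delta).$$

It satisfies (1) and the quality constraint. Every pooling flow cover holds, since $e_a=r_a=N\delta=\sum_{I^+}e_i$. Substitution shows that every quality inequality holds with equality. In (9), the left side is $N\delta$ and the right side is $(2-1/N)\delta$. ∎

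The classes of [2] have $O(2^{|I|})$ members per pool. The number of facets can grow much faster.

**Proposition 4.2.** *Suppose that $|I^+|=|I^-|=n$ and that the values $\alpha_k$ are distinct within each of these two sets. Then the number of distinct rectangulation inequalities for a pool is $2^{\Theta(n\log n)}$.*

*Proof.* Each segment is determined by two grid points on its line, which gives the upper bound $(n+2)^{4n}$.

For the lower bound, let $h_1<\dots<h_n$ be the heights of the input rows and $x_1<\dots<x_n$ the abscissas of the input columns. Put $x_0=0$ and fix $k\le n$. For $s\le k$, use the segments

$$[x_{s-1},1]\times\{h_s\},\qquad \{x_s\}\times[h_s,1].$$

Let the other vertical segments run from the bottom to height $h_1$. For each $s>k$, choose $m\in\{1,\dots,k\}$ and use $[x_{m-1},x_m]\times\{h_s\}$. These choices give $k^{n-k}$ rectangulations.

For $s\le k$, the function on the vertical segment at $x_s$ is $\theta_s(1-y)$, where $\theta_s$ is independent of the choices. Set $\theta_0=0$. The contact equations at height $h_s$ say that

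$$(x_{s-1},\theta_{s-1}),\qquad (x_s,\theta_s),\qquad \big(1,h_s/(1-h_s)\big)$$

are collinear. Since $h_s/(1-h_s)$ is strictly increasing, so are the slopes $(\theta_s-\theta_{s-1})/(x_s-x_{s-1})$. Different choices of $m$ therefore give different coefficients. Taking $k=\lceil n/2\rceil$ proves the lower bound. ∎

The plan formulation (6) represents all these facets with $|I^+||I^-|+O(|I|)$ inequalities. When the values on $I^-$ are distinct, this is optimal up to the linear term. The proof is a fooling-set argument; see [4].

**Proposition 4.3.** *If the values $\alpha_j$, $j\in I^-$, are distinct, every linear extended formulation of $\operatorname{conv}(X_1)$ or $\operatorname{conv}(X)$ has at least $|I^+|(|I^-|-1)$ inequalities.*

*Proof.* Order $I^-$ as $j_1,j_2,\dots$ by increasing $\alpha_j$. For $i\in I^+$ and $s<|I^-|$, let $F_{is}$ be the face defined by the second quality inequality for $i$ and $i^*=j_{s+1}$. Its slack at $z^{i'j}$ is a positive multiple of

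$$(\alpha_{j_{s+1}}-\alpha_j)^+\quad\text{if }i'=i,\qquad (\alpha_j-\alpha_{j_{s+1}})^+\quad\text{if }i'\ne i.$$

In particular, $z^{ij_s}\notin F_{is}$. Now take distinct pairs $(i,s)$ and $(i',s')$ with $s\le s'$. If $i=i'$, then $z^{i'j_{s'}}\in F_{is}$. If $i\ne i'$, then $z^{ij_s}\in F_{i's'}$.

In an extended formulation, fix a preimage of each $z^{ij_s}$. The preimage of $F_{is}$ is a nonempty face. So some defining inequality is tight on that face but not at the chosen preimage of $z^{ij_s}$. By the two membership relations above, the same inequality cannot serve two distinct pairs. ∎
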